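# Rounds, Lies and Queries: The Trade-off for Error-Tolerant Learning of Finite Set Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many same-cluster queries a deterministic learner needs to recover a partition of $n$ elements into at most $k$ clusters, given $r$ rounds and an oracle that may lie $\ell$ times. Earlier work covered the cases $\ell=0$, $r=1$ and $r=\infty$. Repeating the queries of an error-free algorithm is optimal for two rounds, but can be polynomially wasteful from three rounds on. For $\ell\ge n$ we show that randomization does not help and that five rounds are as good as unlimited adaptivity. For every $n$, $k$ and $\ell$ we give a five-round Las Vegas algorithm that attains the fully adaptive query complexity, and we prove that four rounds do not suffice.

## 1 Introduction

A same-cluster oracle for a hidden partition of a set $V$ reports whether two given elements belong to the same cluster. In applications the oracle is a laboratory experiment or a crowd worker, which creates two difficulties. Some answers are wrong. Answers also take time to arrive, so queries must be submitted in a few parallel rounds.

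DePavia, Medrano Martín del Campo and Tani [DMT23] formalized the first difficulty with the *$\ell$-faulty* oracle. It gives at most $\ell$ false answers in total, chosen adversarially, and it need not answer repeated queries consistently. The learner must still recover the partition exactly. They studied how adaptivity affects the cost of this task by comparing non-adaptive and fully adaptive learners.

This paper determines what happens between those extremes. The two resources interact because efficient error-tolerant algorithms check only the answers they have come to rely on, and each check takes a round. A learner with few rounds can instead ask every query $2\ell+1$ times, but this multiplies the cost by about $\ell$.

We show that an optimal learner does something intermediate. In each round it merges elements on incomplete evidence. It checks those merges in the next round, while already building on them. A lie therefore creates new work two rounds after it is told, and the number of elements the learner can handle obeys a second-order recurrence. We construct an adversary that obeys the same recurrence.

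### 1.1 Background and Related Results

**Error-free oracles.** The fully adaptive complexity is $\Theta(nk)$ [RS07, DKMR14, LM22]. Black, Mazumdar and Saha [BMS25] gave a deterministic $r$-round algorithm with $O(nk\,(n/k)^{1/(2^r-1)})$ queries. For $k\ge r+2$ they proved a lower bound within a factor $O(r)$ of this. Chakrabarty, Dudeja and Saulpic [CDS26] showed that randomized learners need $\Omega(n^{4/3}k^{2/3})$ queries in two rounds, but only $O(nk\log n)$ in three.

**Faulty oracles.** For $k\ge3$, one round takes on the order of $(\ell+1)n^2$ queries [DMT23]. The order of the fully adaptive complexity, our benchmark $B$ below, was found in [DMT24]. We know of no earlier tight bounds with lies for an intermediate number of rounds. Random noise is a separate line of work; see [MS17].

**Comparisons and liar games.** Finding a maximum in $r$ error-free rounds is classical [Val75, HH80]. With $\ell$ lies and unlimited rounds it takes $(\ell+1)n-1$ comparisons [RGL87]. Pelc [Pel02] surveys Rényi–Ulam games.

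**Ideas we borrow.** Reducing an instance block by block comes from [Val75, BMS25]. Nested sets carrying fresh clusters and ending in one ambiguous pair come from the lower bound of [BMS25]. Our Las Vegas algorithm starts from the sampling scheme of [CDS26]. Our contributions are the schedule of repetitions and delayed checks, the matching schedule of lies, and a way of using lies to hide a random instance from a randomized learner.

### 1.2 Our Results

As in [BMS25], the learner is told that there are *at most* $k$ clusters, where $2\le k\le n=|V|$. It also knows $\ell$.

Let $D_r$ be the least worst-case number of queries of a deterministic $r$-round learner. Let $R_r$ be the same quantity for randomized learners that succeed with probability at least $2/3$, for every partition fixed in advance and every $\ell$-faulty oracle. The oracle sees all queries of a round before answering them. Put

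$$L=\ell+1,\qquad B=nk+Ln+Lk^2 .$$

For $r\ge2$ define

$$T_2=nk\Big(\frac{nL^3}{k}\Big)^{\frac1{2^r-1}},\qquad T_3=nk\Big(\frac{L^9}{nk^3}\Big)^{\frac1{2^r+1}},\qquad T_4=nk\Big(\frac{L^{23}}{n^7k^5}\Big)^{\frac1{2^r+7}},$$

and let $T=\max\{T_p: 2\le p\le\min(r,4)\}$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $r\ge2$, $\ell\ge0$ and $r+2\le k\le n$,*

$$c\Big(B+\frac{k-r-1}{k}\,T\Big)\le D_r\le C\,(B+T).$$

*Thus $D_r=\Theta(B+T)$ for each fixed $r$, and the constants are independent of $r$ when $k\ge2r+2$.*

The excluded case $k\le r+1$ is easy. The algorithm of [RS07] runs in $k-1$ rounds [DMT23], so repetition gives $O(rLn)$ queries, and $\Omega(Ln)$ are always needed.

At $\ell=0$, Theorem 1 recovers the bounds of [BMS25] and removes their factor $r$ gap when $k\ge2r+2$. At $r=2$ it gives $\Theta(Ln^{4/3}k^{2/3})$, so repetition is optimal. At $r=3$, with constant $k\ge5$ and $L=n^{1/4}$, it gives $\Theta(n^{5/4})$. This is the fully adaptive order, whereas repetition costs $n^{39/28}$.

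None of the three terms can be dropped. For $r=4$ and $n=k^2$, the dominant term at $L=k$, $k^{1.1}$ and $k^2$ is $T_2$, $T_3$ and $T_4$, respectively.

When there are many lies, the hierarchy of rounds has exactly five levels.

**Theorem 2.** *Let $6\le k\le n$, and let $\phi_r$ be as in Table 1. Then $R_r=\Omega(L\phi_r)$ for every $\ell\ge0$. If $\ell\ge n$, both $D_r$ and $R_r$ are $\Theta(L\phi_r)$.*

| Rounds $r$ | $\phi_r$ |
|---|---|
| $1$ | $n^2$ |
| $2$ | $n^{4/3}k^{2/3}$ |
| $3$ | $n+k^2+n^{8/9}k^{2/3}$ |
| $4$ | $n+k^2+n^{16/23}k^{18/23}$ |
| $\ge5$ | $n+k^2$ |

*Table 1: The number of queries per lie when $\ell\ge n$.*

With randomization, five rounds suffice for every $\ell$.

**Theorem 3.** *For all $n,k,\ell$ there is a five-round learner that is always correct and makes $O(B)$ queries in expectation. This is optimal for any number of rounds. For $k\ge6$, $n=k^2$ and $\ell\ge k$, we have $R_4=\Omega(n^{2/23}B)$.*

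The proof of Theorem 1 also settles the corresponding problem for comparisons.

**Theorem 4.** *For all $r\ge2$, finding the maximum of $n\ge2$ elements deterministically, in $r$ rounds and with at most $\ell$ lies, takes $\Theta\big(Ln+n(nL^3)^{1/(2^r-1)}\big)$ comparisons.*

In Theorems 2–4 and in everything below, implied constants are absolute unless stated otherwise.

## 2 Technical Preliminaries

**Basic definitions.** A *coloring* is any map defined on $V$. We identify it with its partition into color classes. Queries are counted with multiplicity. In lower bounds, we may assume that a learner with worst-case cost $W$ makes at most $W$ queries on every sequence of answers. By Markov's inequality, an always-correct $r$-round learner with expected cost $W$ shows that $R_r\le3W$.

**Tests.** To *test a pair at strength $s$* is to query it $2s-1$ times in one round. The majority answer is the *verdict*. A wrong verdict takes at least $s$ lies. Hence at most $\ell/s$ verdicts of strength $s$ are wrong, and every verdict of strength $L$ is right.

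**The recurrence.** Given a budget $Q>0$, put $q=Q/L$ and $a=Q/k$, and define

$$N_0=1,\qquad N_1=\sqrt q,\qquad N_{j+1}^2=a\,N_j\min\Big(1,\frac{N_{j-1}}L\Big).\tag{1}$$

Informally, $N_j$ is the number of elements that can be handled in $j$ rounds. Reducing $N_{j+1}$ elements to $N_j$ at strength $s$ costs about $skN_{j+1}^2/N_j$ queries. The $\ell/s$ resulting mistakes return when $j-1$ rounds remain, so $s$ must be about $\max(1,L/N_{j-1})$.

Always taking the second entry of the minimum gives the sequence

$$U_0=1,\qquad U_1=\sqrt q,\qquad U_{j+1}^2=(q/k)\,U_jU_{j-1}.$$

Direct substitution yields

$$U_2^4=\frac{q^3}{k^2},\qquad U_3^8=\frac{q^9}{k^6},\qquad U_4^{16}=\frac{q^{23}}{k^{18}},\qquad U_5^{32}=\frac{q^{57}}{k^{46}}.\tag{2}$$

**Lemma 5.** *Let $1\le k\le n$, $\gamma\ge1$ and $Q\ge\gamma^4B$.*

*(a) Both sequences are nondecreasing, $N_1\ge\gamma^2k$, and $N_{j+1}\ge\gamma N_j$ whenever $N_j\le n$.*

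*(b) We have $U_5>n$. If $N_5\le n$, then $N_3>L$.*

*(c) Let $r\ge2$. If $Q\ge T$ then $N_r\ge n$, and if $Q=T$ then $N_r=n$.*

We also need the fully adaptive lower bound under our conventions; compare [DKMR14, DMT24].

**Lemma 6.** *For every $r$ and all $2\le k\le n$, we have $D_r\ge R_r=\Omega(B)$.*

Both lemmas are proved in Appendix A.

**Constants and weights.** Fix $\Gamma=400$. To avoid losing a factor $r$, we divide resources among the rounds using the weights $t_i=2^{\min(i,r-i)}$, for $0\le i\le r$. They satisfy

$$t_0=t_r=1,\qquad \tfrac12\le t_i/t_{i-1}\le2,\qquad \sum_{0<i<r}1/t_i<2 .$$

## 3 The Rényi–Ulam Game in $r$ Rounds

Following [DMT23], we view learning as a game against a responder. The *cost* of a partition is the number of answers that disagree with it. The responder defeats a deterministic learner if, after the last round, two partitions with at most $k$ clusters have cost at most $\ell$.

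Our responder keeps a shrinking set of active elements and recolors it in every round. Recoloring turns some earlier answers into lies. The following lemma selects elements for which this is cheap. The *density* of a weighted graph on $M$ vertices is its total weight divided by $\binom M2$.

**Lemma 7.** *Let $m\ge2$ and $b\ge1$ be integers. Let $G$ be a weighted graph with at least $2m$ vertices and density at most $b/(12m)$. Then there are a set $A$ of $m$ vertices and a coloring of $A$ with at most $b$ colors such that:*

- *$G[A]$ has density at most $2b/m$;*
- *at each vertex, the monochromatic edges of $G[A]$ have total weight less than $1$.*

*Proof.* Choose a uniform set of $2m$ vertices and color them independently and uniformly. The expected induced weight is at most $bm/6$, and the expected monochromatic weight is at most $m/6$. By Markov's inequality, in some outcome these weights are at most $bm/2$ and $m/2$.

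In that outcome, at most $m$ vertices meet monochromatic weight $1$ or more. Let $A$ consist of $m$ of the other chosen vertices. Its density is at most $b/(m-1)\le2b/m$. ∎

### 3.1 Lower Bound on $D_r$

We now prove the lower bound of Theorem 1. If $T<\Gamma^4B$, it follows from Lemma 6. Otherwise take $Q=T$, so that Lemma 5 applies with $\gamma=\Gamma$ and gives $N_r=n$. Put $\kappa=k-r-1$. We defeat every learner that makes at most

$$W=2^{-18}\,\kappa Q/k$$

queries.

**Sizes.** Let $M_i=\lceil t_iN_{r-i}\rceil$ for $0\le i<r$, and let $M_r=2$ and $M_{r+1}=1$. Then $M_0=n$, and

$$t_iN_{r-i}\le M_i\le2t_iN_{r-i}\qquad(0\le i\le r).$$

By Lemma 5(a), $M_i\le M_{i-1}/100$ for $1\le i\le r$.

**Colors.** Let $k_i=\lceil\kappa/(2t_i)\rceil$ for $1\le i<r$, and let $k_r=1$. Then $k_{i-1}\le2k_i$ for $2\le i<r$. Also $\sum_{i<r}k_i<\kappa+r-1=k-2$, so

$$1+\sum_{i=1}^rk_i\le k-1.\tag{3}$$

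**Strengths.** Let $s_i=1$ for $i\le r-4$, and let $s_i=\lceil L/(12M_{i+1})\rceil$ for the other $i\le r$. At most four indices are of the second kind, so

$$\sum_{i=1}^r(s_i-1)M_{i+1}<L/3.\tag{4}$$

We claim that

$$k_is_iM_{i-1}^2/M_i\ge96\,W\qquad(1\le i\le r).\tag{5}$$

For $i=r$ the left side is at least $LN_1^2/24=Q/24$, which suffices. Now let $i<r$ and $j=r-i$.

- If $j\le3$, then $M_{i+1}\le8N_{j-1}$, so $s_i\ge L/(96N_{j-1})$.
- If $j\ge4$, then $r\ge5$ and $N_5\le n$, so $N_{j-1}>L$ by Lemma 5(b).

In both cases $s_i\min(1,N_{j-1}/L)\ge1/96$. By (1),

$$\frac{k_is_iM_{i-1}^2}{M_i}\ge\frac{\kappa s_i}{2t_i}\cdot\frac{(t_i/2)^2N_{j+1}^2}{2t_iN_j}=\frac{\kappa s_i}{16}\cdot\frac{N_{j+1}^2}{N_j}\ge\frac{\kappa Q}{1536\,k}\ge96\,W .$$

**The strategy.** Start with $A_0=V$ and a constant coloring $\chi_0$. Let $G_i$ be the graph of all queries from rounds $1,\dots,i$, in which each query of round $h$ contributes weight $1/s_h$.

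On receiving the queries of round $i$, the responder applies Lemma 7 to $G_i[A_{i-1}]$ with $m=M_i$ and $b=k_i$. This gives a set $A_i\subseteq A_{i-1}$ and a coloring of it, for which we use colors never used before. Let $\chi_i$ equal this coloring on $A_i$ and equal $\chi_{i-1}$ elsewhere. The responder answers round $i$ according to $\chi_i$.

We check inductively that the lemma applies. By (5), the queries of round $i$ contribute density at most

$$\frac{4W}{s_iM_{i-1}^2}\le\frac{k_i}{24M_i}.$$

For $i\ge2$, earlier queries contribute at most $2k_{i-1}/M_{i-1}$, by the previous application of the lemma. If $i<r$, this is at most $4k_i/(100M_i)\le k_i/(24M_i)$. If $i=r$, it is at most $2/\Gamma^2\le1/48=k_r/(24M_r)$, because $M_{r-1}\ge\Gamma^2k$. So the total density is at most $k_i/(12M_i)$, as required.

Since the colors on $A_i$ are new, Lemma 7 gives the following property.

> $(\ast)$ For every $h\le i$, each $x\in A_i$ lies in at most $s_h-1$ queries of round $h$ that are monochromatic under $\chi_i$.

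**Counting lies.** We first bound the cost of $\chi_r$. Take a query $xy$ of round $h<r$ on which $\chi_h$ and $\chi_r$ disagree. These colorings coincide outside $A_{h+1}$, so we may assume that $x\in A_{h+1}$. There are two cases.

- Suppose $\chi_h(x)=\chi_h(y)$. By $(\ast)$ with $i=h$, each $x$ lies in at most $s_h-1$ such queries.
- Suppose $\chi_r(x)=\chi_r(y)$. This color was introduced in some round $i>h$, which is determined by $x$. Then $x\in A_i$ and $\chi_i(x)=\chi_i(y)$. Again $(\ast)$ allows at most $s_h-1$ such queries for each $x$.

Hence $\chi_r$ has cost at most $2\sum_{h<r}(s_h-1)M_{h+1}$.

The set $A_r=\{u,v\}$ is a cluster of $\chi_r$. Let $\chi'$ split it into two singletons. The two partitions differ only on the pair $uv$. By $(\ast)$, this pair was queried at most $\sum_{h\le r}(s_h-1)$ times.

By (4), both partitions have cost less than $L$, and hence at most $\ell$. By (3), both have at most $k$ clusters. The learner is defeated. ∎

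## 4 Error-Tolerant Algorithms with Limited Adaptivity

### 4.1 Upper Bound on $D_r$

The learner maintains a forest $F$ on $V$, initially empty, whose edges record tentative merges. An edge is *false* if its ends lie in different clusters. At the start of each round, the learner picks one *representative* from every component of $F$. It uses three operations.

**Reduce$(m,s)$**, for real $m\ge k$. Split the representatives as evenly as possible into $\lfloor m/k\rfloor$ blocks. Test all pairs within each block at strength $s$. Add to $F$ a spanning forest of the graph of positive verdicts.

**Audit.** Test at strength $L$ every edge added in the previous round, and delete the false ones. This can share a round with Reduce, in which case the deletions follow the additions.

**Finish.** Test all pairs of representatives at strength $L$, and merge components accordingly. If $F$ has no false edge, the result is the hidden partition.

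**Lemma 8.** *On $z$ representatives, Reduce$(m,s)$ makes at most $2skz^2/m$ queries. It adds at most $\ell/s$ false edges and leaves at most $m+\ell/s$ components.*

*Proof.* With $b=\lfloor m/k\rfloor\ge m/(2k)$ blocks, at most $z^2/(2b)\le kz^2/m$ pairs are tested. Every false edge comes from a wrong verdict. Correct verdicts would leave at most $kb\le m$ components, and each wrong verdict adds at most one. ∎

**Proposition 9.** *If $Q\ge\Gamma^4B$ and $N_r\ge n$, then $D_r=O(Q)$.*

*Proof.* Decrease $r$ if necessary, so that $N_{r-1}<n\le N_r$. If $r=1$, Finish alone costs at most $Ln^2\le Q$. Otherwise set

$$m_i=N_{r-i}/t_i\quad(0\le i\le r),\qquad s_i=\lceil L/m_{i+1}\rceil\quad(1\le i<r).$$

Then $m_0\ge n>m_1$ and $m_r=1$. By Lemma 5(a), $m_{r-1}\ge k$ and $m_i\le m_{i-1}/2$.

In round $i<r$ the learner runs Reduce$(m_i,s_i)$, together with Audit if $i\ge2$. In round $r$ it runs Finish. Edges added before round $r-1$ are audited. Edges added in round $r-1$ are correct, because $s_{r-1}=L$. So the output is correct.

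*Components.* Round $i$ adds at most $\ell/s_i\le m_{i+1}$ false edges. The audit in round $i$ therefore deletes at most $m_i$ edges. By Lemma 8, the number of components after round $i<r$ is at most

$$m_i+m_{i+1}+m_i\le3m_i .$$

The bound $3m_i$ also holds for $i=0$.

*Cost of Reduce.* Write $j=r-i$. By Lemma 8 and (1), Reduce in round $i$ costs at most

$$
\begin{aligned}
18k\Big(1+\frac L{m_{i+1}}\Big)\frac{m_{i-1}^2}{m_i}
&\le18\Big(1+\frac{2t_iL}{N_{j-1}}\Big)\frac4{t_i}\,Q\min\Big(1,\frac{N_{j-1}}L\Big)\\
&\le72\,Q\Big(\frac1{t_i}+2\min\Big(1,\frac L{N_{j-1}}\Big)\Big).
\end{aligned}
$$

The terms $1/t_i$ sum to less than $2$. The minima sum to at most $5$. This is clear if $r\le6$. If $r>6$, then $N_5<n$, so $N_3>L$, and from $j=4$ on the minima decrease geometrically by Lemma 5(a).

*Cost of Audit and Finish.* Every edge ever added either survives or is deleted as false. So at most $n+\sum_{i\ge2}m_i\le2n$ edges are added, and the audits cost at most $4Ln$. Finish costs at most $L(3m_{r-1})^2=9Q/4$.

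The total cost is $O(Q)$. ∎

Take $Q=\max(T,\Gamma^4B)$. Lemma 5(c) and Proposition 9 give the upper bound of Theorem 1, which completes its proof.

*Proof of the upper bound in Theorem 2.* Let $\ell\ge n$. Then $B\le2L(n+k^2)\le4L\phi_r$. Take $Q=4\Gamma^4L\phi_r$. We have $U_r\ge n$, by $U_1=\sqrt q$ and (2) for $r\le4$, and by Lemma 5 for $r\ge5$.

If $N_{r-1}<n\le L$, then $N_r=U_r\ge n$. Otherwise $N_r\ge N_{r-1}\ge n$. In both cases Proposition 9 applies. ∎

### 4.2 How Many Rounds Match Full Adaptivity

The recurrence gives this number up to an additive constant.

**Corollary 10.** *Let $x=B/(nk)=1+L/k+Lk/n$, and let*

$$\rho=\log_2\Big(1+\frac{\log(n/k)}{\log 2x}\Big).$$

*If $r\ge\rho+5$, then $D_r=O(B)$. Conversely, if $r\ge2$, $k\ge2r+2$ and $D_r\le KB$, then $r\ge\rho-O_K(1)$.*

*Proof.* Take $Q=\Gamma^4B$, so that $a\ge2xn$. If $N_5\ge n$, five rounds suffice. Otherwise $N_3>L$, so $N_{j+1}^2=aN_j$ for $j\ge4$. With $\varepsilon=2^{4-r}\le2^{-\rho}$,

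$$N_r=a^{1-\varepsilon}N_4^{\varepsilon}\ge(2xn)^{1-\varepsilon}k^{\varepsilon}\ge n ,$$

and Proposition 9 applies.

For the converse, Theorem 1 gives $T_2=O(KB)$. Hence $(n/k)^{1/(2^r-1)}\le(2x)^{O_K(1)}$, which rearranges to the claim. ∎

### 4.3 Finding the Maximum

*Proof of Theorem 4.* Put $k=1$ in the definitions of $B$, $T$ and $N_j$. Then $B=\Theta(Ln)$, and $T_p\le Ln$ for $3\le p\le\min(r,4)$. So the claimed bound is $\Theta(B+T)$.

*Upper bound.* Run the algorithm of Proposition 9 with a rooted forest, in which each non-root points to an element that beat it. The representatives are the roots. The verdicts within a block form a tournament, and Reduce adds a directed Hamiltonian path of it, leaving one root per block. Audit deletes the false arcs. Lemma 8 and the cost analysis hold unchanged. Before the last round all arcs are true, so the maximum is a root, and testing all pairs of roots finds it.

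*Lower bound.* By [RGL87], $\Omega(Ln)$ comparisons are needed, so we may assume $T\ge\Gamma^4B$. Construct the sets $A_i$ as in Section 3.1, with $\kappa=1$ and all $k_i=1$. The bound (3) is not needed. Answer round $i$ by the order that ranks $x$ first by $\max\{h\le i:x\in A_h\}$ and breaks ties by a fixed order.

An answer in round $h<r$ can be wrong for the final order only if both elements lie in $A_h$ and one lies in $A_{h+1}$. By $(\ast)$ there are at most $(s_h-1)M_{h+1}$ such answers. Exchanging the top two elements $u,v$ adds at most $\sum_h(s_h-1)$ lies. By (4), both orders are possible, and they have different maxima. ∎

## 5 Las Vegas-Type Bounds

### 5.1 Five Rounds Suffice

Let $s=\lceil L/k\rceil$, so that fewer than $k$ verdicts of strength $s$ are wrong. Form a sample $H$ by including each element independently with probability $\pi=\sqrt{k/n}$. The five rounds are as follows.

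1. Test all pairs of $H$ at strength $s$. Let $P$ be a maximal subset of $H$ in which all verdicts are negative.
2. Test every element of $V\setminus P$ against every element of $P$ at strength $s$. Join each element of $V\setminus P$ that has a positive verdict to one corresponding member of $P$. These edges form $F$.
3. Run Reduce$(k,s)$ and Audit.
4. Run Audit.
5. Run Finish.

Every edge is audited before round 5, so the output is always correct.

**Cost for a fixed sample.** Let $Z$ be the largest size of a union of clusters that contains fewer than $k$ elements of $H$. This quantity does not depend on the oracle's answers.

A cluster with $d$ members in $P$ accounts for at least $d-1$ wrong verdicts, so $|P|\le2k$. If a cluster misses $P$, then by maximality each of its sampled elements has a wrong positive verdict with a member of $P$. The clusters that miss $P$ therefore contain fewer than $k$ sampled elements in total, and so at most $Z$ elements.

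In round 2, an element of $V\setminus P$ from any other cluster stays isolated only through a wrong verdict. Thus $F$ has at most $3k+Z$ components after round 2. It has at most $3k$ after round 3, by Lemma 8, and at most $4k$ after round 4. The total cost is

$$O\big(s(|H|^2+nk+Z^2)+Ln+Lk^2\big).$$

**Expected cost.** We have $\mathbb E|H|^2\le2nk$. For a fixed set $Y$,

$$\Pr[\,|Y\cap H|<k\,]\le2^k\,\mathbb E\,2^{-|Y\cap H|}\le2^ke^{-\pi|Y|/2}.$$

There are at most $2^k$ unions of clusters, so

$$\Pr[Z\ge\lambda\sqrt{nk}\,]\le(4e^{-\lambda/2})^k .$$

Hence $\mathbb EZ^2=O(nk)$. Since $snk\le nk+Ln$, the expected cost is $O(B)$. With Lemma 6, this proves the first two assertions of Theorem 3.

### 5.2 Lower Bounds for Randomized Learners

The responder of Section 3 chooses its partition after seeing the queries, which is not allowed against a randomized learner. We now draw the whole sequence $\chi_1,\dots,\chi_r$ in advance, but still answer round $i$ according to $\chi_i$. The answers then carry no information about the later random choices, and it only remains to count lies.

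**Lemma 11.** *Draw two distinct partitions with at most $k$ clusters, together with a rule for answering queries, independently of the learner's coins. Call an answer* suspect *if it is wrong for at least one of the two partitions. If the probability of more than $\ell$ suspect answers is less than $1/6$, then the learner does not have success probability $2/3$. This holds in particular if the expected number of suspect answers is less than $L/6$.*

*Proof.* Select the hidden partition from the two by a fair coin. The rule's answers are independent of this coin, so against the rule the learner succeeds with probability at most $1/2$.

Let the oracle follow the rule until this would require an $(\ell+1)$st lie, and be truthful afterwards. It departs from the rule with probability less than $1/6$. So the learner's success probability is less than $2/3$ on average, and hence for some fixed partition and oracle. The last sentence follows from Markov's inequality. ∎

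By $U_1=\sqrt q$ and (2), the budgets $Q$ at which $U_r=n$, for $r=1,2,3,4$, are

$$S_1=Ln^2,\quad S_2=Ln^{4/3}k^{2/3},\quad S_3=Ln^{8/9}k^{2/3},\quad S_4=Ln^{16/23}k^{18/23}.$$

**Proposition 12.** *For $r\le4$, $r+2\le k\le n$ and every $\ell\ge0$, we have $R_r=\Omega(S_r)$.*

*Proof.* By Lemma 6 we may assume $S_r\ge B$. Take $Q=S_r$, so that Lemma 5 applies with $\gamma=1$. Put $M_i=\lceil U_{r-i}\rceil$ for $0\le i<r$, and $M_r=2$. These numbers are nonincreasing, $M_0=n$, and $U_{r-i}\le M_i\le2U_{r-i}$. If $r\ge2$, let $\kappa=\lfloor(k-3)/(r-1)\rfloor$. Then $\kappa\ge\max(1,\lfloor(k-3)/3\rfloor)\ge k/8$.

Start with $A_0=V$ and a constant coloring $\chi_0$. Let $A_i$ be a uniform $M_i$-subset of $A_{i-1}$. For $i<r$, obtain $\chi_i$ from $\chi_{i-1}$ by recoloring the elements of $A_i$ independently and uniformly with $\kappa$ new colors. Obtain $\chi_r$ by giving the pair $A_r$ one new color.

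The two partitions are $\chi_r$ and the partition obtained from it by splitting $A_r$. Both have at most $k$ clusters. The rule answers round $i$ according to $\chi_i$.

Condition on the learner's coins and on $\chi_0,\dots,\chi_{i-1}$. This fixes the queries of round $i$ and leaves all later choices fresh. The answer to such a query $xy$ can be suspect only in the following three cases.

1. We have $\{x,y\}=A_r$. This has probability at most $1/\binom{M_{i-1}}2\le4/q$.
2. We have $i<r$, both elements lie in $A_i$ with the same color under $\chi_i$, and one of them lies in $A_{i+1}$. This has probability at most $2\mu$, where $\mu=M_iM_{i+1}/(\kappa M_{i-1}^2)$.
3. For some $h$ with $i<h<r$, both elements lie in $A_h$ with the same color under $\chi_h$. There are at most two such $h$, and each contributes probability at most $M_h^2/(\kappa M_{i-1}^2)\le\mu$.

With $j=r-i\ge1$, the recurrence for $U$ gives

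$$\mu\le\frac{4U_jU_{j-1}}{\kappa\,U_{j+1}^2}=\frac{4k}{\kappa q}\le\frac{32}q .$$

So each answer is suspect with probability at most $132/q=132L/Q$. By Lemma 11, $R_r\ge Q/792$. ∎

Proposition 12 and Lemma 6 give the lower bounds of Theorem 2. For $n=k^2$ and $\ell\ge k$ we have $B\le3Ln$ and $S_4=Ln^{25/23}$, which completes the proof of Theorem 3. The case $r=2$, $\ell=0$ of Proposition 12 recovers the two-round bound of [CDS26] for success probability $2/3$.

## 6 Conclusion and Future Directions

One recurrence describes both an optimal deterministic learner and a matching adversary, for any number of rounds and lies. Three questions remain open.

First, we have not determined $R_3$ and $R_4$ throughout the range $0<\ell<n$. Second, if $r$ grows and $k<2r+2$, our deterministic bounds can differ by a factor $O(r)$. Third, our algorithms use a known upper bound on the number of clusters. Without one, our lower bounds still apply, but the error-free results of [CDS26] suggest that more rounds are needed.

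## A Deferred Proofs

**Proof of Lemma 5.** The hypothesis gives $\sqrt q\ge\gamma^2k$, $q>n$ and $a\ge\gamma^4n$. In particular, $N_1=\sqrt q\le q/k\le a$.

(a) Let $g_j=N_j/N_{j-1}$. Then $g_1=\sqrt q\ge\gamma$, and (1) reads

$$g_{j+1}^2=\min\Big(\frac a{N_j},\ \frac q{kg_j}\Big).$$

Assume inductively that $N_j\le a$ and $1\le g_j\le\sqrt q$. The second entry lies in $[\gamma^2,q]$. The first is at least $1$, and it is at least $\gamma^4$ if $N_j\le n$. So $1\le g_{j+1}\le\sqrt q$, and $g_{j+1}\ge\gamma$ if $N_j\le n$. Also $N_{j+1}^2\le aN_j\le a^2$, which completes the induction. For $U$ the argument is the same, with only the second entry.

(b) By (2) and $k^2\le q$, we have $U_5^{32}\ge q^{34}>n^{32}$. If $N_3\le L$, then $N_j=U_j$ for $j\le5$, and so $N_5>n$.

(c) For $2\le p\le r$, let $X_p=a\,(U_p/a)^{2^{p-r}}$. Since $N_j\le U_j$ and $N_{j+1}^2\le aN_j$, we have $N_r\le X_p$ for every such $p$.

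For $p=2,3,4$, equation (2) has the form $U_p^{2^p}=q^\alpha k^{-\beta}$, with $(\alpha,\beta)=(3,2),(9,6),(23,18)$. Put $E=2^r-2^p+\alpha$. Then

$$\Big(\frac{X_p}n\Big)^{2^r}=\Big(\frac Q{nk}\Big)^{E}\,\frac{n^{\alpha-2^p}k^{\alpha-\beta}}{L^\alpha}=\Big(\frac Q{T_p}\Big)^{E}.\tag{6}$$

Let $Q\ge T$, and let $p$ be the largest index in $[2,r]$ with $N_{p-2}\le L$. It exists because $N_0=1$. By monotonicity, $N_j=U_j$ for $j\le p$, and $N_{j+1}^2=aN_j$ for $p\le j<r$. Hence $N_r=X_p$. If $p\le4$, then (6) gives $N_r\ge n$. If $p\ge5$, then $N_r\ge N_5=U_5>n$.

Finally, if $Q=T$, then $Q=T_{p'}$ for some $p'\le\min(r,4)$. So also $N_r\le X_{p'}=n$. ∎

**Proof of Lemma 6.** We apply Lemma 11 three times to a learner making at most $W$ queries. Each time, the rule answers according to the first partition.

*The term $Ln$.* The first partition is $\{V\}$, and the second splits off a uniform element. Each answer is suspect with probability $2/n$, so $W\ge Ln/12$.

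*The term $Lk^2$.* The first partition is any fixed one with $k$ clusters, and the second merges a uniform pair of its clusters. Each answer is suspect with probability at most $1/\binom k2$, so $W\ge L\binom k2/6$.

*The term $nk$.* The first partition is a uniform coloring $\chi$ with $b=\lfloor k/2\rfloor$ colors. At least $n/2$ elements are not singletons. The second partition splits off a uniform such element $v$. Only positive answers involving $v$ are suspect.

We count the elements that receive a positive answer. At most $4W/b$ elements lie in $b/2$ or more queries. For the others, process the queries one at a time. Suppose that $x$ has so far received fewer than $b/2$ answers, all negative. Given the learner's coins, the answers so far and all other colors, $\chi(x)$ is uniform on more than $b/2$ colors. So if the current query involves $x$, it is positive with probability at most $2/b$.

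Summing over both ends of all queries, the expected number of elements with a positive answer is at most $4W/b+4W/b$. A suspect answer therefore occurs with probability at most $16W/(bn)$, and $W\ge bn/96$. ∎
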